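# The Worst-Case Rate of Convergence of the Horn–Schunck Optical Flow Algorithm on Digital Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Tarnec, Destrempes, Cloutier, and Garcia proved that the Horn–Schunck (HS) iterations converge whenever the intensity gradients span the space, but gave no rate. In this paper, we determine the best rate that this condition guarantees for images with gray levels $0,\dots,q$ on a cubic lattice of $N$ cells, with the HS derivative stencil and boundary rule and a regularization weight $\alpha$. In dimension 2, for the worst image and initial guess, the number of iterations needed to reduce the error by a constant factor has the exact order $N\ln N+(1+\alpha)q^2N+q^4$. For fixed $q$ and $\alpha$ and the classical Laplacian, the number needed to gain a factor $e$ is asymptotic to $(6/\pi)N\ln N$. Each term is attained by an explicit image with at most three gray levels. One of these is an 8-bit periodic texture that can require more than $2\times10^9$ iterations, whatever the values of $N$ and $\alpha$. In each fixed dimension $n\ge3$, the exact order is $(1+\alpha)q^{2n-2}N$, provided that $\alpha\ge q^2$ or that the lattice is sufficiently large in terms of $q$. Lower bounds for the Gauss–Seidel and successive overrelaxation schemes follow.

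**Key words.** optical flow, Horn–Schunck algorithm, rate of convergence, quantization, lower bounds

**AMS subject classifications.** 68U10, 65F10, 65N22, 11H06

## 1. Introduction

The Horn–Schunck (HS) method [3] estimates the motion between successive images by minimizing a quadratic energy. Each of its iterations averages the displacement field over neighboring points and then corrects the average along the intensity gradient. Le Tarnec, Destrempes, Cloutier, and Garcia [8] showed that, in any dimension $n$, the problem is well-posed exactly when the gradients have rank $n$, and that the iterations then converge. Their contraction factor comes from a compactness argument, so that the number of iterations is left undetermined.

For real-valued images, the rank condition cannot imply any rate, because the gradients may be arbitrarily close to a hyperplane. Recorded images, however, have finitely many gray levels. Among the well-posed images of a given size there is thus a slowest one, and its rate is the best guarantee that can be added to the theorem of [8].

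We determine this rate in dimension 2, up to constants, for every size, number of gray levels, and regularization weight. We also find its exact asymptotic constant for large images. In higher dimensions, we determine its order for large images and for large weights.

The main difficulty is arithmetic. If the gradients could be arbitrary integer vectors of size $q$, the number of iterations in dimension 2 could be of order $q^4N\ln N$. For actual images, the factors $q^4$ and $N\ln N$ turn out to be added rather than multiplied. The reason is that a bounded integer image cannot have parallel gradients over a large region unless their common direction is that of a short integer vector.

In section 2, we define the scheme and its worst-case rate. Section 3 reviews earlier work, and section 4 states the results. In section 5, we construct the slow images. Section 6 establishes the arithmetic property just mentioned. The upper bounds are proved in section 7 for $n=2$ and in section 8 for $n\ge3$. Appendix A contains standard estimates on the discrete Laplacian. In Appendix B, the lower bounds are transferred to the Gauss–Seidel and successive overrelaxation (SOR) solvers.

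## 2. Statement of the problem

Let $n\ge2$, $m\ge2$, and $q\ge1$ be integers, and let $\alpha>0$. A *digital image* is a function $I:\{0,\dots,m\}^n\to\{0,\dots,q\}$. Displacement fields $\mathbf u=(\mathbf u_i)$, $\mathbf u_i\in\mathbb R^n$, are defined on the lattice $\Lambda=\{0,\dots,m-1\}^n$. Its $N=m^n$ points are called *cells*, the cell $i$ having the corners $i+\{0,1\}^n$. We write $|\cdot|$ for the Euclidean norm, $\|\mathbf u\|^2=\sum_i|\mathbf u_i|^2$, and $\bar{\mathbf u}=N^{-1}\sum_i\mathbf u_i$.

As in [3], each derivative is the mean of the first differences along parallel edges of a cell. If $S_\ell$ denotes the unit shift in the direction $\ell$, this reads

$$\nabla I=2^{1-n}DI,\qquad D=(D_1,\dots,D_n),\qquad D_\ell=(S_\ell-1)\prod_{k\ne\ell}(S_k+1).\tag{2.1}$$

A cell is *active* if its gradient is nonzero. The image is *well-posed* if its gradients span $\mathbb R^n$.

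We use the averaging operators of [8, section 6]:

$$M(\mathbf u)_i=\sum_{s\in\{-1,0,1\}^n\setminus\{0\}}\gamma_{\|s\|_1}\mathbf u_{\chi(i+s)}=\sum_{j\in\Lambda}\lambda_{ij}\mathbf u_j .$$

Here, $\chi(k)$ is the cell of $\Lambda$ closest to $k$, the weights are nonnegative and sum to 1 over $s$, and $\gamma_1>0$. The matrix $(\lambda_{ij})$ is symmetric and stochastic [8, section 7]. The constant $\kappa$ for which $\kappa(M-1)$ discretizes the Laplacian is given by $\sum_s\gamma_{\|s\|_1}s_1^2=2/\kappa$. The classical scheme has $n=2$, $\gamma_1=\frac16$, $\gamma_2=\frac1{12}$, and $\kappa=3$.

The HS iterations are

$$\mathbf u^{k+1}=PM(\mathbf u^k)+\mathbf d,\qquad P(\mathbf u)_i=\mathbf u_i-\frac{\nabla I_i\cdot\mathbf u_i}{\alpha+|\nabla I_i|^2}\nabla I_i,\tag{2.2}$$

where the time derivative enters only through $\mathbf d$. Let $\rho$ be the spectral radius of $PM$. This operator is self-adjoint for the inner product $\langle P^{-1}\mathbf u,\mathbf v\rangle$. In the associated norm, $k$ iterations thus multiply the error by exactly $\rho^k$ for the worst initial guess. We set

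$$\tau(I)=\frac1{1-\rho},\qquad \tau_*=\tau_*(m,q,\alpha)=\max\{\tau(I): I\text{ is a well-posed digital image}\}.$$

Up to one unit, $\tau(I)$ is the number of iterations needed to divide every initial error by $e$.

In [3], the stencil (2.1) is also averaged over two frames. Since the sums of two frames are exactly the images with levels $0,\dots,2q$, the worst case under that convention is $\tau_*(m,2q,4\alpha)$. It needs no separate treatment.

Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and the weights $\gamma_r$, and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

## 3. Previous results

Theorem 4.1 of [8] gives $\tau(I)<\infty$ for every well-posed image. That paper also identifies errors in the earlier convergence proofs [10, 4]. Schnörr [12] proved the ellipticity of the continuous functional, with a constant that depends on the image. Positive definiteness of related discrete systems is shown in [2]. We know of no earlier determination of the worst case over digital images.

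Two sources of slow convergence are familiar. First, relaxation methods fill in uniform regions slowly, which is one motivation for multigrid solvers [1]. The order $N\ln N$ is that of the maximal hitting time of a random walk on a planar grid [9], and the estimates of Appendix A belong to that theory. Second, nearly parallel gradients make motion estimation ill-conditioned [6]. Neither observation says how nearly parallel the gradients of a digital image can be, or whether the two effects can be compounded.

Our arithmetic arguments have two antecedents. Kari and Szabados [5] showed that a bounded integer array on $\mathbb Z^n$ annihilated by a nonzero difference operator is a sum of periodic arrays. We need a quantitative statement on a finite cube, and obtain it by a descent whose last step is a finite analogue of [5, Lemma 10]. In section 7, we use Hankel determinants to force a recurrence on a nearly geometric integer sequence, an idea that goes back to Pisot [11].

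## 4. Statement of the main results

**Theorem 4.1.** *Let $n=2$. For all $m\ge2$, $q\ge1$, and $\alpha>0$,*

$$\tau_*\ge\max\Big\{\frac{2\kappa}{\pi}N\ln N-CN,\ \ c(1+\alpha)q^2N,\ \ \frac{q^4}{64}\Big\},\tag{4.1}$$

$$\sqrt{\tau_*}\le\sqrt{\frac{2\kappa}{\pi}N\ln N}+C\sqrt{(1+\alpha)q^2N+q^4}.\tag{4.2}$$

*In particular, the following hold:*

- *Uniformly in the three parameters, $\tau_*\asymp N\ln N+(1+\alpha)q^2N+q^4$.*
- *For fixed $q$ and $\alpha$, $\tau_*/(N\ln N)\to2\kappa/\pi$ as $m\to\infty$. For the classical scheme, the limit is $6/\pi$.*

**Theorem 4.2.** *Let $n\ge3$. For all $m\ge2$, $q\ge1$, and $\alpha>0$,*

$$c(1+\alpha)q^{2n-2}N\le\tau_*\le C(q^2+\alpha)q^{2n-2}N.\tag{4.3}$$

*Moreover, there is a constant $C_0$, depending only on $n$, such that $\tau_*\asymp(1+\alpha)q^{2n-2}N$ whenever $\alpha\ge q^2$ or $m\ge C_0q^{8n}$.*

The weight $\alpha$ is measured here in squared gray levels. If intensities are rescaled to $[0,1]$ and a fixed weight $\alpha_0$ is used, then $\alpha=\alpha_0q^2$. The theorems then give, for all $m$ and $q$, the exact orders $N(\ln N+q^4)$ for $n=2$ and $Nq^{2n}$ for $n\ge3$, with constants depending also on $\alpha_0$.

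## 5. Proof of the lower bounds

**5.1. Reduction to the energy.** For a well-posed image, we define

$$R(\mathbf u)=\frac12\sum_{i,j}\lambda_{ij}|\mathbf u_i-\mathbf u_j|^2,\qquad E(\mathbf u)=R(\mathbf u)+\frac1\alpha\sum_i(\nabla I_i\cdot\mathbf u_i)^2,\qquad T(I)=\max_{\mathbf u\ne0}\frac{\|\mathbf u\|^2}{E(\mathbf u)}.$$

The second term of $E$ is called the data term. The next lemma is proved in Appendix A.

**Lemma 5.1.** *The following hold for every displacement field $\mathbf u$:*

(a) $\|\mathbf u\|^2\le N|\bar{\mathbf u}|^2+Cm^2R(\mathbf u)$.

(b) *At every cell, $|\mathbf u_i-\bar{\mathbf u}|^2\le G\,R(\mathbf u)$, where $G=\frac\kappa\pi\ln N+C$ if $n=2$ and $G=C$ if $n\ge3$.*

(c) *If $n\ge3$ and $X$ is a set of $K$ cells, then $|K^{-1}\sum_{i\in X}\mathbf u_i-\bar{\mathbf u}|^2\le CK^{-1/3}R(\mathbf u)$.*

*In addition:*

(d) $T(I)\le\tau(I)\le T(I)+Cm^2$.

(e) *If $n=2$, the function $\phi_i=\max\{0,1-\ln(1+|i|)/\ln m\}$ satisfies*
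$$\sum_i\phi_i\le\frac{CN}{\ln m},\qquad R(\phi)\le\frac{\pi}{2\kappa\ln m}+\frac{C}{\ln^2m}.$$

By (d), a lower bound requires only an image and a test field. For upper bounds, (a) and (d) give

$$\sqrt{\tau(I)}\le\sqrt N\Big(C+\max_{E(\mathbf u)=1}|\bar{\mathbf u}|\Big).\tag{5.1}$$

We also note that, by (b), every value $z$ of $DI$ satisfies

$$|z\cdot\bar{\mathbf u}|\le|z|\sqrt G+2^{n-1}\sqrt\alpha\qquad\text{if }E(\mathbf u)=1.\tag{5.2}$$

**5.2. Three slow images.** The first image consists of an edge and a dot.

**Proposition 5.2.** *Let $n=2$. Let $I=1$ at $(0,0)$ and on the column $x=m$, and $I=0$ elsewhere. Then $I$ is well-posed and $T(I)\ge\frac{2\kappa}\pi N\ln N-CN$.*

*Proof.* The gradient is $-(\frac12,\frac12)$ at the cell $(0,0)$, is $(1,0)$ on the last column of cells, and vanishes elsewhere. The function $\phi$ equals 1 at $(0,0)$ and 0 on the last column. Hence $\mathbf u=(-\phi/2,\,1-\phi/2)$ has no data term, and $E(\mathbf u)=R(\phi)/2$. Since $\|\mathbf u\|^2\ge N-\sum_i\phi_i$ and $\ln N=2\ln m$, the result follows from Lemma 5.1(e). ■

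The second image is supported near one corner.

**Proposition 5.3.** *Let $n\ge2$ and $\nu(x)=x_1+2x_2+\dots+nx_n$. Let $I(x)=q$ if $\nu(x)=n-2$, $I(x)=1$ if $\nu(x)=n-1$, and $I(x)=0$ otherwise. Then $I$ is well-posed and $T(I)\ge c(1+\alpha)q^{2n-2}N$.*

*Proof.* The value $I(x)$ is the coefficient of $t^{n-1}$ in $(1+qt)t^{\nu(x)}$. Therefore, $D_\ell I(i)$ is the coefficient of $t^{n-1}$ in $(1+qt)p_\ell(t)t^{\nu(i)}$, where

$$p_\ell(t)=(t^\ell-1)\prod_{k\ne\ell}(t^k+1)=\Big(-1+\frac{2t^\ell}{1+t^\ell}\Big)\prod_{k=1}^n(1+t^k).$$

Modulo $t^n$, the last product is invertible. The factor in parentheses is $-1$ for $\ell=n$, and is $-1+2t^\ell$ plus higher terms for $\ell<n$. Thus $p_1,\dots,p_n$ form a basis of $\mathbb R[t]/(t^n)$.

The function $\nu$ takes all the values $0,\dots,n-1$ on $\Lambda$. A vector $v$ orthogonal to all the gradients therefore satisfies $(1+qt)\sum_\ell v_\ell p_\ell\equiv0$, which forces $v=0$. So $I$ is well-posed.

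Now choose $v$ such that $\sum_\ell v_\ell p_\ell\equiv\sum_{j<n}(-qt)^j$. The coefficient of $t^{n-1}$ shows that $|v|\ge cq^{n-1}$. Since $(1+qt)\sum_\ell v_\ell p_\ell\equiv1$, the product $v\cdot DI$ equals 1 on $X=\{i:\nu(i)=n-1\}$ and 0 elsewhere. On $X$, we have $DI=-(1,\dots,1)$. The set $X$ has at most $C$ cells, and at most $N/2$ because $i_n=0$ on $X$.

Let $\beta=1/(1+\alpha)$. Set $\mathbf u_i=v+\frac\beta n(1,\dots,1)$ on $X$ and $\mathbf u_i=v$ elsewhere. Then $\|\mathbf u\|^2\ge N|v|^2/2$, whereas

$$E(\mathbf u)\le C\Big(\beta^2+\frac{(1-\beta)^2}\alpha\Big)=\frac C{1+\alpha}.\qquad■$$

The third image is periodic. In dimension 2, it is convenient to use the diagonal differences

$$A(x,y)=I(x+1,y+1)-I(x,y),\qquad B(x,y)=I(x+1,y)-I(x,y+1).\tag{5.3}$$

We have $DI=(A+B,A-B)$. The map $(A,B)\mapsto\nabla I$ therefore preserves angles and divides lengths by $\sqrt2$.

**Proposition 5.4.** *Let $n=2$, and let $b\le a\le q$ be consecutive positive Fibonacci numbers. Let $I(x,y)$ equal $a,b,0,0,b$ when $3x-y\equiv0,1,2,3,4\pmod5$, respectively. Then, for all $m\ge2$ and $\alpha>0$, $I$ is well-posed and*

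$$T(I)\ge(a^2+b^2)\big(b^2+(a-b)^2\big).$$

*Proof.* On the five residue classes, $(A,B)$ takes the values

$$-(a,b),\quad-(b,a-b),\quad(b,a-b),\quad(a,b),\quad(0,0).$$

The first and third occur at the cells $(0,0)$ and $(1,1)$. By Cassini's identity, $a(a-b)-b^2=\pm1$. So there are exactly two gradient directions, and their angle $\theta\le\pi/2$ is such that $1/\sin^2\theta$ is the announced bound.

Choose unit normals $\mathbf e,\mathbf e'$ to these directions that make the angle $\theta$. At each cell, let $\mathbf u_i\in\{\mathbf e,\mathbf e'\}$ be orthogonal to the gradient. Then $\|\mathbf u\|^2=N$ and $E(\mathbf u)\le\frac N2|\mathbf e-\mathbf e'|^2\le N\sin^2\theta$. ■

For the largest admissible $a$, we have $a\ge q/2$ and $b\ge q/4$, so that $T(I)\ge q^4/64$. This completes the proof of (4.1) and of the lower bound in (4.3).

**Remarks.**

1. For 8-bit images, the gray levels $0$, $144$, and $233$ give $\tau(I)\ge75025\cdot28657>2\times10^9$.
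2. Suppose that arbitrary integer vectors were allowed as gradients. For $q\ge2$, place $(q,q-1)$ at the cell $(0,0)$, $(q-1,q-2)$ at the opposite corner, and zero elsewhere. Their unit normals can be chosen with $|\mathbf e-\mathbf e'|\le Cq^{-2}$, and the field $\mathbf e'+\phi\,(\mathbf e-\mathbf e')$ gives $T\ge cq^4N\ln N$. A proof of (4.2) must therefore use the fact that the vectors come from an image.

## 6. The gradients of a digital image

We recall that every lattice $\Gamma$ of rank $d$ has a basis satisfying $\prod_j|b_j|\le2^{d(d-1)/4}\det\Gamma$ [7]. Let $\mu$ be the length of a shortest nonzero vector of $\Gamma$. By Cramer's rule and Hadamard's inequality, the coordinates of a vector $z$ in this basis are at most $2^{d(d-1)/4}|z|/\mu$ in absolute value.

**Lemma 6.1.** *Let $r\ge1$, and let $h:\{0,\dots,r\}^n\to\mathbb Z$ satisfy $|h|\le q$ and $Dh\not\equiv0$. Then the space $V$ spanned by the values of $Dh$ contains a nonzero integer vector of length at most $C(1+q/r)$.*

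*Proof.* Let $\Gamma=V\cap\mathbb Z^n$, with $\mu$ and $(b_j)$ as above. Call an integer-valued function $g$ on a cube $\{0,\dots,s\}^n$ *admissible* if $Dg$ takes its values in $V$ and is not identically zero. The function $h$ is admissible.

Let $g$ be admissible with $s\ge2$, and write $Dg=\sum_jg_jb_j$. The functions $g_j$ are defined on $\{0,\dots,s-1\}^n$, are integer-valued, and satisfy $\max|g_j|\le(C_1/\mu)\max|g|$, where $C_1$ depends only on $n$. We may assume that $\mu\ge2C_1$, since otherwise there is nothing to prove.

Each $g_j$ is a linear combination of $D_1g,\dots,D_ng$ with constant coefficients. Since difference operators commute, $Dg_j$ is a linear combination of translates of $Dg$, and thus takes its values in $V$. There are two possibilities:

- Some $g_j$ is admissible. We then replace $g$ by $g_j$, which at least halves $\max|g|$.
- All the $Dg_j$ vanish. Then $D_\ell^2g=0$ for every $\ell$, and we stop.

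Start from $h$. If $\lfloor r/2\rfloor$ replacements can be made, we reach an admissible $g$ for which

$$\mu\le\max|Dg|\le C2^{-\lfloor r/2\rfloor}q\le Cq/r.$$

Otherwise, we stop at an admissible $g$ with $s\ge\max(2,r/2)$, $|g|\le q$, and $D_\ell^2g=0$ for all $\ell$. Fix $\ell$, multiply $g(x)$ by $\prod_{k\ne\ell}(-1)^{x_k}$, and apply $\prod_k(S_k-1)$. The resulting function $w$ on $\{0,\dots,s-1\}^n$ satisfies $|w|=|D_\ell g|$ and $\prod_k(S_k-1)w=0$.

Let $\Pi_k$ denote averaging in the variable $x_k$. A sequence minus its mean is a linear function of its differences, so that $\prod_k(1-\Pi_k)w=0$. By telescoping, $|\Pi_kw|\le2^nq/s$. Expanding the product, we obtain $|w|\le4^nq/s$. As this holds for each $\ell$, we again have $\mu\le\max|Dg|\le Cq/r$. ■

The ramps $h(x)=px_1+x_2$ show that the order $q/r$ cannot be improved.

## 7. Proof of the upper bound in dimension 2

**7.1. Heights and links.** The differences (5.3) are integers bounded by $q$ in absolute value, and they satisfy

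$$A(x+1,y)-A(x,y+1)=B(x+1,y+1)-B(x,y).\tag{7.1}$$

Reflecting or transposing the image only permutes $A$ and $B$ and changes their signs.

The *height* of an active cell $i$ is $H_i=\max(|A|,|B|)/\gcd(A,B)\le q$. It depends only on the direction of the gradient, and equals 1 exactly when this direction is a multiple of $45^\circ$. If the gradients at $i$ and $j$ are not parallel, their angle $\theta$ satisfies

$$\sin\theta\ge\frac1{2H_iH_j}.\tag{7.2}$$

A *square of side $r$* is a translate of $\{0,\dots,r-1\}^2$ contained in $\Lambda$. Its *rank* is the rank of its gradients. Its *components* are the connected components of its active cells, for the 8-neighbor adjacency.

A *link* is a simple path of horizontal and vertical unit steps joining two active cells with nonparallel gradients. Its *weight* is $\sin^2\theta$ divided by its length. We denote by $w(Q)$ the largest total weight of a family of vertex-disjoint links contained in the square $Q$.

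**Lemma 7.1.** *If $I$ is well-posed and $E(\mathbf u)=1$, then $|\bar{\mathbf u}|\le\sqrt G+C\sqrt{\alpha q^2+1/w(\Lambda)}$.*

*Proof.* Take an optimal family, of total weight $w=w(\Lambda)>0$. Let $p$ be one of its links, with ends $i,j$ and weight $w_p$. Let $E_p$ be the part of $E(\mathbf u)$ that comes from the edges of $p$ and from the data terms at $i$ and $j$. Then $\sum_pE_p\le1$.

If $\mathbf e_i,\mathbf e_j$ are the unit gradients, we have

$$|\mathbf u_i|\sin\theta\le|\mathbf u_i\cdot\mathbf e_i|+|\mathbf u_i\cdot\mathbf e_j|\le|\mathbf u_i\cdot\mathbf e_i|+|\mathbf u_j\cdot\mathbf e_j|+|\mathbf u_i-\mathbf u_j|.$$

The two vectors $(A,B)$ have a nonzero integer determinant, so that $|\nabla I_i|\sin\theta\ge1/(2q)$, and likewise at $j$. The Cauchy–Schwarz inequality along $p$ now yields

$$|\mathbf u_i|^2\le C\Big(\alpha q^2+\frac1{w_p}\Big)E_p\le C\,\frac{1+\alpha q^2w}{w_p}\,E_p .$$

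Multiplying by $w_p$ and summing, we find a cell with $|\mathbf u_i|^2\le C(\alpha q^2+1/w)$. We conclude by Lemma 5.1(b). ■

**Lemma 7.2.** *If $AB\ne0$ on a component of a square $Q$, then this component meets two opposite sides of $Q$.*

*Proof.* Otherwise, after reflections, it misses the right and top sides. Take a cell $(x,y)$ of the component that maximizes $x+y$. The cells $(x+1,y)$, $(x,y+1)$, and $(x+1,y+1)$ belong to $Q$ and are inactive. Then (7.1) gives $B(x,y)=0$, a contradiction. ■

**7.2. The cost of a change of direction.** The next lemma is the central step. It shows that the larger a degenerate region is, the more weight is created when a new direction appears at its border.

**Lemma 7.3.** *Let $1\le r\le q$. Let $Q$ be a square of side $r+1$ and rank 2 that contains a square $Q'$ of side $r$ and rank at most 1. Then $w(Q)\ge cr^2/q^4$.*

*Proof.* If $r<8$, a single link suffices, by (7.2). Let $r\ge8$. By Lemma 6.1, there is a constant $K\ge2$ such that all the active cells of $Q'$ have height at most $Kq/r$. Call an active cell of $Q$ *low* if its height is at most $Kq/r$. Observe that the lemma follows as soon as two adjacent cells of $Q$ satisfy

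$$\sin\theta\ge cr/q^2.\tag{7.3}$$

*Case 1: every component of $Q$ contains a low cell.* Suppose that some component contains two directions. We walk in it from a low cell until the direction first changes. This gives two adjacent cells with nonparallel gradients, one of which is low, and (7.2) implies (7.3).

If each component has a single direction, then all the active cells are low. Two of them have nonparallel gradients, with $\sin\theta\ge r^2/(2K^2q^2)$. They are joined by a link of length at most $2r$, whose weight is at least $cr^3/q^4$.

*Case 2: some component contains no low cell.* This component avoids $Q'$. Its heights exceed 1, so that $AB\ne0$ and $|A|\ne|B|$ on it. Using symmetries and Lemma 7.2, we may assume that $Q=\{0,\dots,r\}^2$, that $Q'=\{0,\dots,r-1\}^2$, and that the component meets every column of $Q$. It then contains the cells $(x,r)$, $0\le x<r$. The cells $(x,r-1)$ below them are inactive, since they would otherwise belong to the component.

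By (7.1), $B(x+1,r)=-A(x,r)$ for $0\le x\le r-2$. There are thus integers $f_0,\dots,f_r$ in $[1,q]$ such that

$$(|B(x,r)|,|A(x,r)|)=(f_x,f_{x+1}),\qquad0\le x<r.\tag{7.4}$$

Taking absolute values of the coordinates does not increase the sine of the angle between two vectors. We may therefore bound sines from below using the pairs (7.4).

We know that $f_x\ne f_{x+1}$. If $f$ is not monotone, two consecutive pairs lie on opposite sides of the diagonal. Their angle then has sine at least $1/(2q)$, which gives (7.3). So we may assume that $f$ is increasing, after numbering the row from its other end if necessary. Set

$$t_x=\frac{f_x}{f_{x+1}},\qquad d_x=f_{x+1}-f_x\ge1,\qquad h_x=f_xf_{x+2}-f_{x+1}^2 .$$

Since $0<t_x<1$, the cells numbered $x$ and $x'$ satisfy $\sin\theta\ge|t_x-t_{x'}|/2$. Direct expansion gives

$$t_x-t_{x+1}=\frac{h_x}{f_{x+1}f_{x+2}},\qquad h_x=f_{x+1}(d_{x+1}-d_x)-d_xd_{x+1},\tag{7.5}$$

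$$d_xh_{x+1}-d_{x+1}h_x=f_{x+1}\,(d_xd_{x+2}-d_{x+1}^2).\tag{7.6}$$

If $d_{x+1}<d_x$ for some $x$, then (7.5) gives $|t_x-t_{x+1}|\ge1/q$, and (7.3) holds. We may thus assume that $d$ is nondecreasing, so that $(r-x)d_x\le q$. With $k=\lfloor r/2\rfloor$, it follows that $d_x\le2q/r$ for $x\le k$. No cell of the row is low, so $f_{x+1}>2q/r$. Hence $f_{x+2}\le2f_{x+1}$ for $x<k$.

Suppose that $d_xd_{x+2}\ne d_{x+1}^2$ for some $x<k$. Then (7.5) and (7.6) give

$$f_{x+1}\le\frac{2q}r\big(|h_x|+|h_{x+1}|\big)\le\frac{2q^2}r\,f_{x+1}\big(|t_x-t_{x+1}|+2|t_{x+1}-t_{x+2}|\big).$$

One of the two differences is at least $r/(6q^2)$, and (7.3) holds again.

In the remaining situation, (7.6) shows that $h_0,\dots,h_k$ are all positive, all negative, or all zero. If $h_0=0$, then $(f_0,f_1)$ is parallel to $(d_0,d_1)$ and the cell numbered 0 is low, which is excluded. By (7.5), the sequence $t_0,\dots,t_k$ is therefore strictly monotone, with steps of size at least $q^{-2}$.

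Let $j=\lfloor k/4\rfloor$. For $0\le x\le j$, join the cells numbered $x$ and $k-x$ by the path that goes down $j+1-x$ steps, runs horizontally, and comes back up. These nested paths lie in $Q$ and are disjoint. Each has length at most $2k$ and satisfies $\sin\theta\ge k/(4q^2)$. There are at least $k/4$ of them, so that $w(Q)\ge k^2/(128q^4)$. ■

**Lemma 7.4.** *Suppose that $I$ is well-posed, that $m>q+1$, and that no square of side $q+1$ has rank 2. Then every active cell has height 1.*

*Proof.* Suppose that some gradient direction has height $H\ge2$. Call a square of side $q$ *marked* if it contains an active cell with this direction. Let $Q$ be marked, and let $Q^+\subset\Lambda$ be its translate by one horizontal or vertical step. Their union lies in a square of side $q+1$, so that all its active cells have this direction.

If $Q^+$ is not marked, then it is inactive. The row or column $Q\setminus Q^+$ then contains an active cell and is bordered by inactive cells. As in (7.4), up to a symmetry, its $q$ cells carry pairs $(f_x,f_{x+1})$, $0\le x<q$, with $0\le f_x\le q$. Each pair is a multiple of a fixed pair $(a,b)$ of coprime positive integers with $\max(a,b)=H$. One pair is nonzero, hence all are. Thus $f_q/f_0=(b/a)^q$, and $q\ge\max(f_0,f_q)\ge H^q\ge2^q$, which is impossible.

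So every square of side $q$ is marked. Each has rank 1, and therefore so does $\Lambda$, a contradiction. ■

**7.3. Proof of Theorem 4.1.** It remains to prove (4.2). Let $I$ be well-posed, let $E(\mathbf u)=1$, and set $L=\min(m,q+1)$.

Suppose first that some square $Q_0$ of side $L$ has rank 2. Any cell of $Q_0$ can be enlarged to $Q_0$ through nested squares whose sides increase by one. The first of these that has rank 2 satisfies the hypotheses of Lemma 7.3. Thus $Q_0$ is covered by such squares.

As in Vitali's covering lemma, we examine them by decreasing size and keep each one that is disjoint from those already kept. The kept squares, enlarged three times about their centers, cover $Q_0$. Their total area is therefore at least $L^2/9$. Adding the bounds of Lemma 7.3, we obtain $w(\Lambda)\ge cL^2/q^4$, whence

$$N/w(\Lambda)\le C(q^4+q^2N).$$

Lemma 7.1 and (5.1) now give the bound (4.2) for $\tau(I)$.

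Suppose next that no square of side $L$ has rank 2. Then $m>q+1$, and each component of $\Lambda$ has a single direction. By Lemma 7.4, all directions are multiples of $45^\circ$. Let $\mathbf e,\mathbf e'$ be two nonparallel unit gradients. By (5.2), both $|\mathbf e\cdot\bar{\mathbf u}|$ and $|\mathbf e'\cdot\bar{\mathbf u}|$ are at most $\sqrt G+2\sqrt\alpha$. If $\mathbf e\perp\mathbf e'$, this gives

$$|\bar{\mathbf u}|\le\sqrt{2G}+C\sqrt{1+\alpha}.\tag{7.7}$$

Otherwise, the two directions make an angle of $45^\circ$, and one of them, say $\mathbf e'$, is parallel to an axis. On a component with this direction we have $|A|=|B|\ne0$. By Lemma 7.2, up to transposition, this component contains a cell $i_x$ in each column $x$. Comparing $\mathbf u_{i_x}$ with the mean of its column, we find

$$\Big|\bar{\mathbf u}-\frac1m\sum_x\mathbf u_{i_x}\Big|\le\frac1m\sum_{\text{vertical edges }ij}|\mathbf u_i-\mathbf u_j|\le C\sqrt{R(\mathbf u)}\le C.$$

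Moreover, $|\mathbf e'\cdot\mathbf u_{i_x}|\le2\sqrt\alpha$, so that $|\mathbf e'\cdot\bar{\mathbf u}|\le C\sqrt{1+\alpha}$. Since $|\bar{\mathbf u}|\le\sqrt2\,(|\mathbf e\cdot\bar{\mathbf u}|+|\mathbf e'\cdot\bar{\mathbf u}|)$, we obtain (7.7) again. Finally, (7.7) and (5.1) imply (4.2). ■

## 8. Proof of the upper bounds in dimension $n\ge3$

If $z_1,\dots,z_n$ are linearly independent integer vectors, Cramer's rule and Hadamard's inequality give

$$|\bar{\mathbf u}|\le\sum_j|z_j\cdot\bar{\mathbf u}|\prod_{k\ne j}|z_k|.\tag{8.1}$$

The values of $DI$ have length at most $Cq$. We show that, on a large lattice, one of the $z_j$ can be taken of bounded length.

**Lemma 8.1.** *Let $n\ge3$ and $m\ge C_0q^{8n}$, with $C_0$ large enough. For every well-posed digital image, there is a nonzero $a\in\mathbb Z^n$ such that $|a|\le C$ and $|a\cdot\bar{\mathbf u}|\le C\sqrt{1+\alpha}$ whenever $E(\mathbf u)=1$.*

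*Proof.* Call a nonzero value of $DI$ *frequent* if it is taken on at least $K=q^{6n}$ cells, and *rare* otherwise. At most $Cq^{7n}$ cells carry rare values. If $z$ is frequent, we average over $K$ cells where it is taken and apply Lemma 5.1(c):

$$|z\cdot\bar{\mathbf u}|\le C|z|K^{-1/6}+C\sqrt{\alpha/K}\le Cq^{1-n}\sqrt{1+\alpha}.\tag{8.2}$$

Suppose that some cube of cells of side $q$ contains an active cell and no rare value. By Lemma 6.1, there is a nonzero integer vector $a=\sum_jc_jz_j$ with $|a|\le C$, where the $z_j$ are linearly independent frequent values. Their Gram determinant is a positive integer, so that $|c_j|\le|a|\prod_{k\ne j}|z_k|\le Cq^{n-1}$. The conclusion follows from (8.2).

Otherwise, every active cell is within $L^\infty$-distance $q$ of a cell with a rare value. There are then at most $Cq^{8n}<m$ active cells. So, for each $\ell$, some slice $\{x_\ell=y_\ell\}$ of $\Lambda$ is inactive. After reflections, the box $\{x:x_\ell<y_\ell\text{ for all }\ell\}$ contains an active cell. Take one, $i$, that maximizes $\sum_\ell i_\ell$. All the other points of $i+\{0,1\}^n$ are inactive cells of $\Lambda$. By (2.1), for $k\ne\ell$,

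$$(S_k-1)(S_\ell+1)D_\ell I=(S_\ell-1)(S_k+1)D_kI.$$

At $i$, this identity reads $D_\ell I(i)=D_kI(i)$. Undoing the reflections, we see that $DI(i)$ is a nonzero integer multiple of a vector $a\in\{-1,1\}^n$. We conclude by (5.2). ■

*Proof of Theorem 4.2.* The lower bound is Proposition 5.3. Let $I$ be well-posed and $E(\mathbf u)=1$. Applying (8.1) and (5.2) to $n$ independent values of $DI$, we get $|\bar{\mathbf u}|\le Cq^{n-1}(q+\sqrt\alpha)$. By (5.1), this proves (4.3), and hence the assertion for $\alpha\ge q^2$.

If $m\ge C_0q^{8n}$, we take for $z_1$ the vector $a$ of Lemma 8.1 and complete it to a basis with values of $DI$. Then

$$|\bar{\mathbf u}|\le Cq^{n-1}\sqrt{1+\alpha}+Cq^{n-2}(q+\sqrt\alpha)\le Cq^{n-1}\sqrt{1+\alpha},$$

and (5.1) gives $\tau(I)\le C(1+\alpha)q^{2n-2}N$. ■

## 9. Conclusion

For square digital images and the stencil (2.1), the rank condition of [8] guarantees a constant reduction of the error within $O(N\ln N+(1+\alpha)q^2N+q^4)$ iterations, and none of the three terms can be lowered. As the size grows with $q$ and $\alpha$ fixed, a binary image made of one edge and one dot is asymptotically as slow as any well-posed image. In dimension $n\ge3$, the exact order is $(1+\alpha)q^{2n-2}N$ under either hypothesis of Theorem 4.2. When $n\ge3$, $\alpha<q^2$, and $m<C_0q^{8n}$, we have only the bounds (4.3), which differ by a factor of order at most $q^2$. Other derivative stencils and presmoothed images are not covered.

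## Appendix A

We prove Lemma 5.1. On a stencil of radius 1, copying the closest cell is the same as reflecting about the coordinates $-\frac12$ and $m-\frac12$. Hence, for $k\in\Lambda$ and $\xi=\pi k/m$, the functions $\prod_\ell\cos(\xi_\ell(i_\ell+\frac12))$ form an orthogonal eigenbasis of $1-M$. Let $\psi_k$ be their normalizations, so that $\psi_k(i)^2\le2^n/N$. The eigenvalues are

$$\sigma_k=\sum_s\gamma_{\|s\|_1}\big(1-\cos(s\cdot\xi)\big)=|\xi|^2/\kappa+O(|\xi|^4).$$

They satisfy $\sigma_k\ge c|\xi|^2$ because $\gamma_1>0$. Since $R(\mathbf u)=\langle(1-M)\mathbf u,\mathbf u\rangle$, this proves (a).

For any probability vector $p$ on $\Lambda$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_ip_i\mathbf u_i-\bar{\mathbf u}\Big|^2\le R(\mathbf u)\sum_{k\ne0}\frac{\langle p,\psi_k\rangle^2}{\sigma_k},\qquad\langle p,\psi_k\rangle^2\le\frac{2^n}N.\tag{A.1}$$

If $n=2$, we use $1/\sigma_k=\kappa/|\xi|^2+O(1)$ and

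$$\sum_{k\in\Lambda\setminus\{0\}}|k|^{-2}=\frac\pi2\ln m+O(1).\tag{A.2}$$

The sum over $k$ in (A.1) is then at most $\frac{4\kappa}{\pi^2}\cdot\frac\pi2\ln m+C=\frac\kappa\pi\ln N+C$.

If $n\ge3$, let $p$ be uniform on $K$ cells, and let $\eta=K^{-1/n}$. The terms with $|k|\le\eta m$ contribute at most $C\eta^{n-2}$. By Parseval's identity, the others contribute at most $C/(\eta^2K)$. Both bounds equal $CK^{2/n-1}\le CK^{-1/3}$. This proves (c), and the case $K=1$ completes (b).

For (d), note that $\langle P^{-1}\mathbf u,\mathbf u\rangle=\|\mathbf u\|^2+E(\mathbf u)-R(\mathbf u)$ and $\langle(P^{-1}-M)\mathbf u,\mathbf u\rangle=E(\mathbf u)$. The largest eigenvalue $\lambda_+$ of $PM$ thus satisfies

$$T(I)\le\frac1{1-\lambda_+}=\max_{\mathbf u\ne0}\frac{\langle P^{-1}\mathbf u,\mathbf u\rangle}{E(\mathbf u)}\le T(I)+1.$$

To control the negative eigenvalues, we use $\langle(1+M)\mathbf u,\mathbf u\rangle=\frac12\sum_{i,j}\lambda_{ij}|\mathbf u_i+\mathbf u_j|^2$. On each line parallel to the first axis, the first cell has $\lambda_{ii}\ge\gamma_1$, and consecutive cells have $\lambda_{ij}\ge\gamma_1$. Along such a line, $|\mathbf u_x|\le|\mathbf u_0|+\sum_y|\mathbf u_y+\mathbf u_{y+1}|$. It follows that $\langle(1+M)\mathbf u,\mathbf u\rangle\ge cm^{-2}\|\mathbf u\|^2$. As $P^{-1}\ge1$, every negative eigenvalue of $PM$ is at least $-1+cm^{-2}$. This proves (d).

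For (e), let $g(i)=\ln(1+|i|)$. Comparison with an integral gives $\sum_i\max\{0,\ln m-g(i)\}\le CN$, which is the first bound. Truncation does not increase differences, so that $R(\phi)\le R(g)/\ln^2m$. At an interior cell with $|i|\ge3$, Taylor's formula gives

$$\frac12\sum_j\lambda_{ij}\big(g(j)-g(i)\big)^2=\frac1{\kappa|i|^2}+O(|i|^{-3}).$$

At every cell, the left side is $O((1+|i|)^{-2})$, so that the remaining cells contribute $O(1)$ in total. By (A.2), $R(g)\le\frac\pi{2\kappa}\ln m+C$. ■

## Appendix B

Let $\mathcal A=P^{-1}-M$ be the matrix of $E$. For an ordering of the cells, write $\mathcal A=\mathcal D-\mathcal L-\mathcal L^\top$, where $\mathcal D$ is block diagonal with one block per cell and $\mathcal L$ is strictly block lower triangular. One SOR sweep multiplies the error by $\Phi=1-(\mathcal D/\omega-\mathcal L)^{-1}\mathcal A$. The Gauss–Seidel scheme is the case $\omega=1$.

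**Proposition B.1.** *Let $I$ be well-posed, and fix any ordering and any $\omega\in(0,2)$. If $k$ sweeps halve every error in the norm $\sqrt E$, then $k\ge\gamma_1(2-\omega)T(I)/8$ and $k\ge\sqrt{\gamma_1T(I)}/4$.*

*Proof.* A block relaxation with $0<\omega<2$ does not increase the energy of the error. In the norm $\sqrt E$, we thus have $\|\Phi\|\le1$ and $\|\Phi^k\|\le\frac12$, so that $\|(1-\Phi)^{-1}\|\le2k$. Moreover, $\mathcal D\ge\gamma_1$ because $1-\lambda_{ii}\ge\gamma_1$. Therefore,

$$2kE(\mathbf u)\ge\langle\mathcal A(1-\Phi)^{-1}\mathbf u,\mathbf u\rangle=\frac{2-\omega}{2\omega}\langle\mathcal D\mathbf u,\mathbf u\rangle+\frac12E(\mathbf u)\ge\frac{2-\omega}4\gamma_1\|\mathbf u\|^2.$$

This is the first bound. Kahan's identity $\det\Phi=(1-\omega)^{nN}$ (see [13]) gives $|1-\omega|^k\le\frac12$. By Bernoulli's inequality, $k(2-\omega)\ge\frac12$ if $\omega>1$, and this is obvious if $\omega\le1$. Multiplying the first bound by $k$ gives the second. ■

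All the lower bounds of section 5 were proved for $T(I)$. Up to constants, they therefore hold for the number of Gauss–Seidel sweeps in this norm, and their square roots hold for SOR with any ordering and any fixed relaxation parameter.
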